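# Sharp Bounds on Conformal Interval Length under Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and He (2026) bound the deviation of the split conformal interval length from its clean oracle when the training and calibration samples are contaminated at levels $\delta_1,\delta_2$. They assume that the learner converges in supremum norm and is $L$-replacement stable, and training contamination contributes $L\delta_1$ to their bound. We first remove the convergence assumption. The resulting two-sided bound implies theirs, and its training fluctuation term has the optimal constant. We then show that inflation of order $L\delta_1$ is avoidable. A conformal procedure that refits the learner on subsamples of size $m$ reduces this term to order $\min\{\delta_1\sqrt{Lm/(r_0n_2)},\ \sqrt{\alpha\delta_1m/n_2}/r_0\}$. Here $n_2$ is the calibration size, $\alpha$ the miscoverage level, and $r_0$ a lower bound on the score density. The new term grows at most like $\sqrt L$, is finite for unstable learners, and vanishes when $m=o(n_2)$. For stages of equal size and contamination level, we prove a matching minimax lower bound over all prediction-set procedures.

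## 1 Introduction

A regression estimate is more useful when it comes with a reliable range for the response. Split conformal prediction supplies one by fitting a predictor on one sample and calibrating its residuals on another (Vovk et al., 2005; Lei et al., 2018). If the calibration and test observations are exchangeable, the resulting interval satisfies
$$
\mathbb P\bigl(Y_{\rm new}\in C(X_{\rm new})\bigr)\ge 1-\alpha .
$$
This guarantee says nothing about length, and outliers in either sample can make the interval much longer.

Zhang, Zhang and He (2026), henceforth ZZH, quantify this effect under Huber contamination. Let $\widehat q$ be the conformal radius and $q_0$ the clean oracle radius. Their main result, Theorem 4.1 of that paper, states that for large sample sizes $n_1,n_2$, with probability at least $1-\gamma-o(1)$,
$$
2|\widehat q-q_0|\le 2\eta_{n_1}+2L\Bigl(\delta_1+\sqrt{\tfrac{\log n_1}{n_1}}\Bigr)+\frac{2}{(1-\delta_2)r_0}\Bigl(\sqrt{\tfrac{\log(2/\gamma)}{2n_2}}+\frac2{n_2}+(1-\alpha)\delta_2\Bigr). \tag{1}
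$$
Here $\eta_{n_1}$ is the supremum-norm error of the learner on clean data, and $L$ is its replacement-stability constant. Both can be large. The supremum-norm error of a stable learner need not tend to zero, and $L$ is infinite for least squares. We ask whether either quantity is needed. Our results are the following.

- **A stronger bound for the same procedure.** Theorem 4.1 replaces $\eta_{n_1}$ by the pointwise bias of the learner, so uniform convergence is not required. At fixed confidence it also halves the coefficient of $L\sqrt{\log n_1/n_1}$ and reduces the calibration fluctuation to order $\sqrt{\alpha/n_2}$. It implies (1), and the halved coefficient is optimal.

- **A smaller cost of training contamination.** Theorem 4.2 adds a selection step before calibration and keeps the conformal coverage guarantee. In the bound on inflation, $L\delta_1$ is replaced by
$$
\min\Bigl\{\delta_1\sqrt{\frac{Lm}{r_0n_2}},\ \frac1{r_0}\sqrt{\frac{\alpha\delta_1m}{n_2}}\Bigr\}, \tag{2}
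$$
up to a constant when $\delta_1\le1/2$. The subsample size $m$ may be as large as a constant fraction of $n_1$. The theorem covers $L=\infty$ and every $\delta_1<1$.

- **A minimax lower bound over all procedures.** Theorem 4.3 applies to arbitrary, possibly randomized, prediction sets. When $n_1=n_2$ and $\delta_1=\delta_2$, it matches Theorem 4.2 up to absolute constants, including the dependence on $L$, $r_0$ and $\alpha$.

Theorem 4.2 controls inflation and coverage, rather than two-sided deviation. Remark 4.2 shows that this restriction is necessary. Its procedure uses exponentially many fits in $m\delta_1$, so for large $m$ it identifies a statistical limit and is not an efficient algorithm.

## 2 Related Work

**Efficiency of conformal regression.** Lei et al. (2018) compare conformal and oracle lengths under supremum-norm sampling stability. Yao et al. (2026) give finite-sample rates for linear models trained by SGD, and Zhai et al. (2026) treat time series under a supremum-norm condition. Isaev et al. (2026) need only $L^p$ accuracy of fitted quantiles, but assume an upper bound on the conditional density. These results concern uncontaminated data. Our theorems assume no upper density bound. Algorithmic stability (Bousquet and Elisseeff, 2002) has also been used to control training-conditional coverage (Liang and Barber, 2023; Pournaderi and Xiang, 2024).

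Choosing the shortest of several conformal sets and recalibrating on fresh data is the validity-first method of Yang and Kuchibhotla (2021); see also Le Bars and Humbert (2025). We use that method and add a random widening that reduces the cost of selection. The widening plays a role similar to abstention in Bousquet and Zhivotovskiy (2021). Min et al. (2026) caution that randomization can shorten intervals on average without making them more informative. Our lower bound allows such randomization, and Remark B.1 removes ours when the score density is bounded.

**Prediction from contaminated data.** Barber et al. (2023) give the level correction $\alpha(1-\delta_2)$ for clean coverage. Clarkson et al. (2024) study contaminated calibration quantiles, and Wang (2026) studies trimming. The closest work is ZZH, and (1) is the best bound we know for contamination at both stages. Their lower bound concerns two-sided deviation of standard split conformal prediction on a fixed location model. It does not determine the dependence on $L$.

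Searching over subsamples for a clean one goes back to Fischler and Bolles (1981) and Rousseeuw (1984). Hopkins et al. (2024) use it as a black-box reduction for malicious noise. The second term in (2) comes from this idea. The first term, which uses stability to localize the search, and the lower bound for both terms are new to our knowledge.

## 3 Preliminaries and Setup

### 3.1 Split Conformal Prediction and the Clean Oracle

Fix $\alpha\in(0,1/2)$, a clean law $P_0$ on $\mathcal X\times\mathbb R$, and a reference predictor $\mu_0$. ZZH take $\mu_0$ to be the population limit of the learner; we allow any function. All maps are assumed measurable. For a CDF $H$, put $H^{-1}(p)=\inf\{t:H(t)\ge p\}$, with $\inf\emptyset=\infty$. Define
$$
F(t)=P_0\bigl(|Y-\mu_0(X)|\le t\bigr),\qquad q_0=F^{-1}(1-\alpha).
$$
The oracle interval has length $2q_0$.

The *conformal quantile* of $n\ge1/\alpha$ scores is their $\lceil(n+1)(1-\alpha)\rceil$-th smallest value. Standard split conformal prediction fits $\mu(\cdot;\mathcal D_1)$ on a training sample. Its radius $\widehat q$ is the conformal quantile of the absolute residuals on a calibration sample $\mathcal D_2$.

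**Assumption 3.1 (Score density).** On an open interval $\mathcal I\ni q_0$, the function $F$ is absolutely continuous with density at least $r_0>0$.

We write $J=F(\mathcal I)$. This is an open subinterval of $(0,1)$ containing $1-\alpha$, and $F^{-1}$ is $1/r_0$-Lipschitz on it.

A general, possibly randomized, prediction set is described by the probability $\varphi(x,y)$ that it includes $y$ at $x$. Its coverage and mean length, given the data, are
$$
\operatorname{Cov}_P=\mathbb E_P\,\varphi(X,Y),\qquad \operatorname{Len}=\mathbb E_{P_0}\int\varphi(X,y)\,dy .
$$

### 3.2 Contamination and Conditions on the Learner

The samples $\mathcal D_1\sim P_1^{n_1}$ and $\mathcal D_2\sim P_2^{n_2}$ are independent, where
$$
P_j=(1-\delta_j)P_0+\delta_jQ_j,\qquad \delta_j\in[0,1),
$$
and $Q_1,Q_2$ are arbitrary. We construct $\mathcal D_1$ from a clean sample $\mathcal D_0\sim P_0^{n_1}$ by independently replacing each observation, with probability $\delta_1$, by a draw from $Q_1$. The density assumption of ZZH is Assumption 3.1 with $J$ containing $(1-\alpha-\delta_2)/(1-\delta_2)$ and $(1-\alpha)/(1-\delta_2)$.

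**Definition 3.1 (Replacement stability).** A learner is *$L$-stable* if $\|\mu(\cdot;\mathcal D)-\mu(\cdot;\mathcal D')\|_\infty\le Lk/n$ for all samples of size $n$ that differ in at most $k$ positions. We allow $L\in(0,\infty]$, where $L=\infty$ imposes no condition.

For finite $L$, define the *bias*
$$
b_n=\sup_x\bigl|\mathbb E_{\mathcal D\sim P_0^n}\,\mu(x;\mathcal D)-\mu_0(x)\bigr|.
$$

**Definition 3.2 (Accuracy).** A learner is *$(\eta,\tau,\rho)$-accurate at size $m$* if, with probability at least $1-\rho$ over $\mathcal D\sim P_0^m$,
$$
P_0\bigl(|\mu(X;\mathcal D)-\mu_0(X)|>\eta\bigr)\le\tau .
$$

The sampling-stability assumption of ZZH states that the supremum-norm error at size $m$ is at most $\eta_m\to0$, outside an event of probability $\rho_m\to0$. It gives $(\eta_m,0,\rho_m)$-accuracy.

## 4 Interval Length under Contamination

All proofs not given here are in Appendix B.

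### 4.1 A Finite-Sample Bound without Sampling Stability

ZZH compare the fitted and oracle scores at every calibration point, which requires the supremum norm. We compare their distributions instead. Contaminated calibration scores are arbitrary in any case, so the fit only has to be accurate at most clean feature values.

#### 4.1.1 Training-Side Error

**Lemma 4.1 (Stability controls most predictions).** Let $\mu$ be $L$-stable with $L<\infty$, and let $\tau,\gamma_1\in(0,1)$. Put
$$
u=b_{n_1}+L\delta_1+L\sqrt{\frac{\log(2/(\gamma_1\tau))}{2n_1}} .
$$
With probability at least $1-\gamma_1$, we have $P_0(|\mu(X;\mathcal D_1)-\mu_0(X)|>u)\le\tau$.

#### 4.1.2 Calibration-Side Error

The next lemma is a Bernstein form of the binomial description of conformal calibration (Vovk, 2012). Define
$$
\varepsilon_n(\ell)=\sqrt{2\alpha(1-\alpha)\ell/n}+3\ell/n .
$$

**Lemma 4.2 (Calibration quantile).** Let $n\ge1/\alpha$ and $\ell\ge1/2$. With probability at least $1-2e^{-\ell}$, the conformal quantile of $n$ independent scores with CDF $H$ lies between $H^{-1}(1-\alpha-\varepsilon_n(\ell))$ and $H^{-1}(1-\alpha+\varepsilon_n(\ell))$.

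#### 4.1.3 Joint Deviation Bound

**Theorem 4.1 (Two-sided deviation).** In the setting of Lemma 4.1, let $n_2\ge1/\alpha$ and $\gamma_2\in(0,1)$. Put $\varepsilon=\varepsilon_{n_2}(\log(2/\gamma_2))$ and
$$
p_-=\frac{1-\alpha-\delta_2-\varepsilon}{1-\delta_2}-\tau,\qquad p_+=\frac{1-\alpha+\varepsilon}{1-\delta_2}+\tau .
$$
For all $Q_1,Q_2$, with probability at least $1-\gamma_1-\gamma_2$,
$$
F^{-1}(p_-)-u\le\widehat q\le F^{-1}(p_+)+u .
$$
If Assumption 3.1 holds and $p_\pm\in J$, then on the same event
$$
2|\widehat q-q_0|\le 2b_{n_1}+2L\Bigl(\delta_1+\sqrt{\tfrac{\log(2/(\gamma_1\tau))}{2n_1}}\Bigr)+\frac{2\tau}{r_0}+\frac{2\bigl(\varepsilon+(1-\alpha)\delta_2\bigr)}{(1-\delta_2)r_0}. \tag{3}
$$

**Remark 4.1 (Theorem 4.1 implies (1)).** Take $\tau=n_1^{-1/2}$ and fix $\gamma_1,L,r_0$. The first three terms of (3) sum to
$$
2b_{n_1}+2L\delta_1+(1+o(1))L\sqrt{\log n_1/n_1}.
$$
Under sampling stability, $b_{n_1}\le\eta_{n_1}+L/\sqrt{n_1}$ as soon as $\rho_{n_1}\le1/2$ (Appendix B.1). Given $\gamma$, choose $\gamma_2<\gamma$ with $4\alpha(1-\alpha)\log(2/\gamma_2)<\log(2/\gamma)$, and set $\gamma_1=\gamma-\gamma_2$. Under the assumptions of ZZH, for all large $n_1,n_2$ we then have $p_\pm\in J$, and (3) is strictly smaller than (1).

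Neither the remaining logarithm nor its coefficient can be improved.

**Proposition 4.1 (Exact training fluctuation).** For all $\alpha,r_0$ and finite $L$, there are a law $P_0$ satisfying Assumption 3.1 and an $L$-stable learner with $b_n=0$ for which the following holds. If $\delta_1=\delta_2=0$ and $n_1=n_2=n\to\infty$, then
$$
\frac{2(\widehat q-q_0)}{L\sqrt{\log n/n}}\longrightarrow1\quad\text{in probability}.
$$
The supremum-norm error of this learner equals $L/2$ with probability tending to one, so (1) does not apply to it.

**Remark 4.2 (The term $L\delta_1$ in two-sided bounds).** Let $Y$ be uniform on $[0,1/r_0]$ and independent of $X\in\{0,1\}$. Consider the $L$-stable learner that outputs $-L$ times the sample mean of $X$.

Suppose $X=0$ under $P_0$, $X=1$ under $Q_1$, and $\delta_2=0$. Then $\widehat q\to q_0+L\delta_1$, so the coefficient of $L\delta_1$ in (3) is exact.

Now let $\delta_1=\delta_2=\delta$. The clean laws with $X=0$ and with $X\sim\operatorname{Bernoulli}(\delta)$ can both produce the latter as the observed law. With $\mu_0$ equal to the learner's population limit, their oracle lengths differ by $2L\delta$. Every statistic therefore misses $2q_0$ by at least $L\delta$, with probability at least $1/2$, under one of them. To go below $L\delta_1$, one must accept valid intervals that are shorter than the oracle.

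### 4.2 Reducing the Cost of Training Contamination

Fix $\gamma\in(0,1)$ and a subsample size $m$. Put
$$
n=\lfloor n_2/2\rfloor,\qquad \ell=\log(10/\gamma),\qquad \bar\delta=\frac{\delta_1}{1-\delta_1},\qquad d=m\bar\delta+\ell,
$$
$$
N=\lfloor e^{8d-\ell}\rfloor,\qquad h=\frac{2Ld}{m},\qquad z=\frac{8d}{n},\qquad \kappa=3\sqrt{\frac{\alpha\ell}{n}},\qquad \Delta=2\sqrt{z\min\{\alpha,r_0h\}} .
$$
Set $\pi=4z/(4z+\Delta)$ if $r_0h<\alpha$, and $\pi=0$ otherwise. With the convention $0\cdot\infty=0$, both cases give
$$
\pi h\le\Delta/r_0. \tag{4}
$$

**Algorithm 1.** Take two disjoint parts of $\mathcal D_2$, each of size $n$.

1. *Anchor.* Fit $f_0$ on the first $m$ training observations.
2. *Refit.* Draw $N$ independent uniform $m$-subsets of the training indices and fit the learner on each. Let $f_j(x)$ be the projection of the $j$-th prediction onto $[f_0(x)-h,f_0(x)+h]$.
3. *Select.* On the first part of $\mathcal D_2$, compute the empirical $(1-\alpha+\Delta+2\kappa)$-quantile of $|Y-f_j(X)|$ for $1\le j\le N$. Let $\hat\jmath$ minimize it.
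4. *Calibrate.* Give each observation in the second part, and each test point, an independent $\xi\sim\operatorname{Bernoulli}(\pi)$. Let $\widetilde q$ be the conformal quantile of the scores $|Y-f_{\hat\jmath}(X)|-2h\xi$. Output
$$
C(x,\xi)=\{y:|y-f_{\hat\jmath}(x)|\le\widetilde q+2h\xi\}.
$$

The algorithm needs upper bounds on $\delta_1$ and $L$ and a lower density bound $r_0$. It does not use $\delta_2$ or the accuracy of the learner.

**Lemma 4.3 (An accurate candidate).** Let $\mu$ be $L$-stable and $(\eta,\tau,\rho)$-accurate at size $m$, and suppose $\max\{4m,12\ell\}\le(1-\delta_1)n_1$. With probability at least $1-2\rho-4e^{-\ell}$, some $j\in\{1,\dots,N\}$ satisfies
$$
P_0\bigl(|f_j(X)-\mu_0(X)|>\eta\bigr)\le2\tau .
$$

The purpose of the widening is as follows. Suppose the selected band misses mass $a$ that the accurate band covers. Sampling noise can hide a coverage loss of order $\sqrt{az}$. Widening by $2h$ recovers all of the missed mass, so the coin $\xi$ gains $\pi a$. The net loss is then $O(z/\pi)$, whatever the value of $a$.

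**Lemma 4.4 (Selection with random widening).** Condition on $f_1,\dots,f_N$ and fix an index $*$. Let $H_*$ be the CDF of $|Y-f_*(X)|$ under $P_2$. If $p:=1-\alpha+\Delta+3\kappa<1$, then with probability at least $1-6e^{-\ell}$,
$$
\widetilde q\le H_*^{-1}(p)\qquad\text{and}\qquad \operatorname{Cov}_{P_2}\ge1-\alpha-\kappa .
$$

**Theorem 4.2 (Inflation under joint contamination).** Assume the conditions of Lemma 4.3 and Assumption 3.1. Put
$$
\Xi=\sqrt{\frac{m\bar\delta}{n}\min\{\alpha,r_0L\bar\delta\}}+\sqrt{\frac{\alpha\ell}{n}},
$$
and suppose that $p^*:=(1-\alpha+17\Xi)/(1-\delta_2)+2\tau$ lies in $J$. For all $Q_1,Q_2$, Algorithm 1 has marginal coverage at least $1-\alpha$ under $P_2$. Moreover, with probability at least $1-2\rho-\gamma$, it satisfies $\operatorname{Cov}_{P_2}\ge1-\alpha-\kappa$ and
$$
\operatorname{Len}-2q_0\le 2\eta+\frac{4\tau}{r_0}+\frac{2(1-\alpha)\delta_2}{(1-\delta_2)r_0}+\frac{132\,\Xi}{r_0}. \tag{5}
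$$

The marginal coverage guarantee and the $\delta_2$ term are the same as for standard split conformal prediction. The training contamination term changes in three ways.

- **Square-root dependence on stability.** If $m\asymp n_1\asymp n_2$ and $\delta_1\le1/2$, the term is $O(\delta_1\sqrt{L/r_0})$. This gains a factor $\sqrt{r_0L}$ over (1), which is an improvement when $r_0L$ is large. ZZH show that quantile regression with ridge penalty $\lambda$ and feature norms at most $B_x$ is stable with $L\asymp B_x^2/\lambda$. For that learner, $B_x^2\delta_1/\lambda$ becomes $B_x\delta_1/\sqrt{\lambda r_0}$.

- **Either condition of ZZH can be dropped.** Sampling stability alone suffices, by taking $L=\infty$. Replacement stability alone also suffices, since Lemma 4.1 with $\delta_1=0$ gives accuracy in terms of $b_m$.

- **No limiting cost of training contamination.** Fix any $\delta_1<1$, and assume sampling stability and the density condition of ZZH. Let $m\to\infty$ with $m=o(\min\{n_1,n_2\})$. Then (5) converges to its $\delta_2$ term, whereas (1) retains $2L\delta_1$. If $n_1\asymp n_2$, the choice $m\asymp\log n_2$ achieves this with polynomially many fits.

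### 4.3 A Minimax Lower Bound over All Procedures

Put $n_+=n_1+n_2$, $\delta=\min\{\delta_1,\delta_2\}$, and
$$
\mathcal R=\eta+\frac1{r_0}\left(\sqrt{\frac{m\delta}{n_+}\min\{\alpha,r_0L\delta\}}+\delta+\sqrt{\frac{\alpha}{n_+}}\right).
$$
A *procedure* is any rule, possibly randomized, that maps the two samples to a function $\varphi$. It may depend on the learner and on all numerical parameters.

**Theorem 4.3 (Minimax lower bound).** For each $\rho\in(0,1)$ there is $c>0$ with the following property. Suppose $0\le\eta\le\alpha/r_0$, $\delta\le\alpha$ and $n_+\ge\max\{m,1/\alpha\}$. Then there are a finite feature space, an $L$-stable learner, and a finite family of instances $(P_0,\mu_0,Q_1,Q_2)$ such that:

1. On every instance, Assumption 3.1 holds with $J=(0,1)$, and the learner is $(\eta,0,\rho)$-accurate at size $m$.
2. Every procedure satisfies, on some instance,
$$
\mathbb P\bigl(\operatorname{Cov}_{P_0}<1-\alpha\ \text{ or }\ \operatorname{Len}\ge2q_0+c\mathcal R\bigr)\ge\tfrac14 .
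$$

If $\eta=0$, the learner also satisfies the sampling-stability assumption of ZZH, and $\mu_0$ is its population limit.

To compare the two bounds, call an instance *admissible* if Assumption 3.1 holds with $J\supset[1-\alpha,1-\alpha/2]$ and the learner is $(\eta,0,1/20)$-accurate at size $m$. Let $\mathfrak M$ be the infimum of the numbers $t$ with the following property: for every $L$-stable learner, some procedure achieves $\operatorname{Cov}_{P_0}\ge1-\alpha$ and $\operatorname{Len}\le2q_0+t$ with probability at least $4/5$ on every admissible instance.

**Corollary 4.1 (Minimax rate).** There are absolute constants $c,c',C>0$ such that, if $n_1=n_2\ge8m$, $\delta_1=\delta_2$ and $r_0\mathcal R\le c'\alpha$, then
$$
c\,\mathcal R\le\mathfrak M\le C\,\mathcal R .
$$

This covers the usual situation in which one contaminated dataset is split into halves.

## 5 Conclusion and Future Work

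For standard split conformal prediction, replacement stability and pointwise bias suffice to control interval length, and the term $L\delta_1$ is exact. Selection followed by random widening reduces the inflation due to training contamination to (2). When the two stages have equal sizes and contamination levels, no procedure has a better worst-case rate. We do not know whether this rate can be attained in polynomial time for convex learners. The minimax rate for very unequal stages also remains open.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bousquet, O., and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Bousquet, O., and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference* 10.
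- Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.
- Clarkson, J., Xu, W., Cucuringu, M., and Reinert, G. (2024). Split conformal prediction under data contamination. *COPA*.
- Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.
- Fischler, M. A., and Bolles, R. C. (1981). Random sample consensus. *Commun. ACM* 24.
- Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2024). Realizable learning is all you need. *TheoretiCS*; arXiv:2111.04746.
- Isaev, R., Conrad, A., Belomestny, D., Moulines, E., and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
- Le Bars, B., and Humbert, P. (2025). On volume minimization in conformal regression. *ICML*.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA* 113.
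- Liang, R., and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
- Min, Y., Lu, Y., Li, L., Zhang, Z., and Teng, J. (2026). Questioning the coverage-length metric in conformal prediction: When shorter intervals are not better. arXiv:2601.21455.
- Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10.
- Pournaderi, M., and Xiang, Y. (2024). Training-conditional coverage bounds for uniformly stable learning algorithms. arXiv:2404.13731.
- Rousseeuw, P. J. (1984). Least median of squares regression. *JASA* 79.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
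- Wang, C. (2026). When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204.
- Yang, Y., and Kuchibhotla, A. K. (2021). Selection and aggregation of conformal prediction sets. arXiv:2104.13871.
- Yao, Y., He, L., and Gastpar, M. (2026). Non-asymptotic analysis of efficiency in conformalized regression. *ICLR*; arXiv:2510.07093.
- Zhai, P. S., Cheng, M., and Wu, W. B. (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.
- Zhang, X., Zhang, B., and He, L. (2026). Split conformal interval length under Huber contamination. arXiv:2610.15458.

## Appendix A. Notation and Standard Inequalities

| Symbol | Meaning |
|---|---|
| $\mu_0,\ F,\ q_0$ | Reference predictor, its clean residual CDF, and the oracle radius |
| $r_0,\ J$ | Lower density bound and the range of levels where it applies |
| $L,\ b_n$ | Stability constant and bias |
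| $m,\ (\eta,\tau,\rho)$ | Subsample size and accuracy at that size |
| $\widehat q,\ \widetilde q$ | Thresholds of standard split conformal prediction and of Algorithm 1 |
| $N,\ h,\ \pi$ | Number of refits, projection radius, and widening probability |
| $\Delta,\ \kappa$ | Allowances for selection error and sampling error |

We use two inequalities from Boucheron et al. (2013).

*McDiarmid's inequality.* Suppose a function $g$ of $n$ independent variables changes by at most $L/n$ when one variable is changed. Then $\mathbb P(|g-\mathbb Eg|>s)\le2e^{-2ns^2/L^2}$.

*Bernstein's inequality.* If $B$ is binomial with variance at most $V$, then each of $B-\mathbb EB$ and $\mathbb EB-B$ exceeds $\sqrt{2V\ell}+\ell/3$ with probability at most $e^{-\ell}$.

We also use a square-root bound of the type proved by Okamoto (1959). If $B$ is binomial with mean $\nu$, then
$$
\mathbb P\bigl(\sqrt B>\sqrt\nu+\sqrt\ell\bigr)\le e^{-\ell},\qquad \mathbb P\bigl(\sqrt B<\sqrt\nu-\sqrt\ell\bigr)\le e^{-\ell}. \tag{6}
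$$
Indeed, the Chernoff exponent for either tail at $x$ is at least $x\log(x/\nu)-x+\nu$. Applying $\log y\ge1-1/y$ with $y=\sqrt{x/\nu}$ shows that this is at least $(\sqrt x-\sqrt\nu)^2$.

## Appendix B. Proofs

### B.1 Proofs of the Lemmas for Theorem 4.1

**Proof of Lemma 4.1.** The expected number of replaced observations is $n_1\delta_1$. Stability therefore gives, for every $x$,
$$
|\mathbb E\mu(x;\mathcal D_1)-\mathbb E\mu(x;\mathcal D_0)|\le L\delta_1 .
$$
McDiarmid's inequality under $P_1^{n_1}$ now yields $\mathbb P(|\mu(x;\mathcal D_1)-\mu_0(x)|>u)\le\gamma_1\tau$. By Fubini's theorem, the random variable $P_0(|\mu(X;\mathcal D_1)-\mu_0(X)|>u)$ has mean at most $\gamma_1\tau$. Markov's inequality completes the proof. ∎

For the bias bound in Remark 4.1, fix $x$. By McDiarmid's inequality, $\mu(x;\mathcal D_0)$ is within $L/\sqrt{n_1}$ of its mean with probability at least $1-2e^{-2}>1/2$. It is within $\eta_{n_1}$ of $\mu_0(x)$ with probability at least $1/2$. These events intersect, so $b_{n_1}\le\eta_{n_1}+L/\sqrt{n_1}$.

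**Proof of Lemma 4.2.** Write $p=1-\alpha$, $\sigma^2=p(1-p)$, $\varepsilon=\varepsilon_n(\ell)$ and $k=\lceil(n+1)p\rceil\le n$. The conformal quantile has the law of $H^{-1}(U_{(k)})$, where $U_{(k)}$ is a uniform order statistic. It suffices to bound the two tails of $U_{(k)}$.

If $U_{(k)}>p+\varepsilon$, then a $\operatorname{Bin}(n,p+\varepsilon)$ count is at most $k-1<np+1$. Its variance is at most $n\sigma^2$, because $p>1/2$. It falls below its mean by more than $n\varepsilon-1\ge\sqrt{2n\sigma^2\ell}+\ell/3$. By Bernstein's inequality, this has probability at most $e^{-\ell}$.

If $U_{(k)}<p-\varepsilon$, then a $\operatorname{Bin}(n,p-\varepsilon)$ count exceeds its mean by more than $n\varepsilon$. Its variance is at most $n(\sigma^2+\varepsilon)$. Expanding the square gives
$$
\Bigl(\varepsilon-\frac{\ell}{3n}\Bigr)^2\ge\frac{2(\sigma^2+\varepsilon)\ell}{n},
$$
so this event also has probability at most $e^{-\ell}$. ∎

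### B.2 Proof of Theorem 4.1

Condition on a training sample in the event of Lemma 4.1. Let $H$ be the CDF of $|Y-\mu(X;\mathcal D_1)|$ under $P_2$. For every $t$,
$$
(1-\delta_2)\bigl(F(t-u)-\tau\bigr)\le H(t)\le(1-\delta_2)\bigl(F(t+u)+\tau\bigr)+\delta_2 .
$$
Hence
$$
H^{-1}(1-\alpha+\varepsilon)\le F^{-1}(p_+)+u,\qquad H^{-1}(1-\alpha-\varepsilon)\ge F^{-1}(p_-)-u .
$$
Lemma 4.2 proves the first claim. Moreover,
$$
p_+-(1-\alpha)=\tau+\frac{(1-\alpha)\delta_2+\varepsilon}{1-\delta_2},\qquad (1-\alpha)-p_-=\tau+\frac{\alpha\delta_2+\varepsilon}{1-\delta_2}.
$$
Since $\alpha<1/2$, the Lipschitz property of $F^{-1}$ on $J$ gives (3). ∎

### B.3 Proof of Proposition 4.1

Choose an absolutely continuous CDF $F$ on $(0,\infty)$ such that:

- $F(1)=1-\alpha$;
- its density equals $r_0$ on $(1,1+\alpha/r_0)$;
- $F(1)-F(1-s)=1/\log(1/s)$ for all small $s>0$.

The density tends to infinity just below $1$, so Assumption 3.1 holds with $q_0=1$. Let $R\sim F$, and let $Y$ be $R$ times an independent uniform sign. Let $X$ be uniform on $[0,1)$ and independent of $Y$, and take $\mu_0=0$.

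For samples of size $n$, let $\langle x,x'\rangle$ be the inner product over $\mathbb F_2$ of the first $2n$ binary digits. Define
$$
\mu(x;\mathcal D)=\frac{L}{2n}\sum_{i=1}^n\operatorname{sign}(Y_i)(-1)^{\langle x,X_i\rangle}.
$$
This learner is $L$-stable, and its mean on clean data is zero at every $x$.

With probability at least $1-2^{-n}$, the $n$ training digit vectors are linearly independent. Condition on such a sample. For a fresh $X$, the summands are independent uniform signs. Thus the supremum-norm error is $L/2$, and $Z:=\mu(X;\mathcal D_1)$ has the law of $LS_n/(2n)$, where $S_n$ is a simple random walk. By symmetry, the calibration score has the law of $|R+Z|$ with $R$ and $Z$ independent. Call its CDF $H$.

For large $n$ and every real $t$,
$$
1-F(1+t)\ge\alpha-r_0|t|+\frac{\mathbf 1\{t\le-1/n\}}{\log n}.
$$
Fix $c\in(0,1/2)$ and put $v=cL\sqrt{\log n/n}$. Substituting $t=v-Z$ and averaging gives
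$$
1-H(1+v)\ge\alpha-r_0\Bigl(v+\frac{L}{2\sqrt n}\Bigr)+\frac{\mathbb P\bigl(S_n\ge2c\sqrt{n\log n}+2/L\bigr)}{\log n}.
$$
If $x\to\infty$ and $x=o(n^{1/6})$, then $\mathbb P(S_n\ge x\sqrt n)$ is asymptotic to the standard normal tail at $x$ (Feller, 1968, Chapter VII). The last term is therefore $n^{-2c^2+o(1)}$.

Since $2c^2<1/2$, we obtain $H(1+v)<1-\alpha-\varepsilon_n(\log n)$ for large $n$. Lemma 4.2 gives $\widehat q>1+v$ with probability tending to one. The matching upper bound is Theorem 4.1 with $\tau=n^{-1/2}$ and $\gamma_1=\gamma_2=1/\log n$. ∎

### B.4 Proofs of the Lemmas for Theorem 4.2

**Proof of Lemma 4.3.** Let $K$ count all replaced training observations, and let $K'$ count those among the first $m$. By (6) and $(1-\delta_1)n_1\ge12\ell$, with probability at least $1-3e^{-\ell}$,
$$
K'\le2m\delta_1+2\ell\le2d,\qquad K\le2n_1\delta_1+2\ell,\qquad n_1-K\ge\tfrac12(1-\delta_1)n_1 .
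$$
On this event, $n_1-K-m\ge(1-\delta_1)n_1/4\ge m$. The probability $p_K$ that a uniform $m$-subset avoids all replacements therefore satisfies
$$
\log\frac1{p_K}=\sum_{i=0}^{m-1}\log\Bigl(1+\frac{K}{n_1-K-i}\Bigr)\le\frac{mK}{n_1-K-m}\le8m\bar\delta+2\ell=8d-6\ell .
$$
Hence $Np_K\ge e^{5\ell}/2\ge\ell$. Outside a further event of probability $e^{-\ell}$, some sampled subset is clean.

The first clean subset is determined by the replacement indicators and the sampled index sets, which are independent of $\mathcal D_0$. Conditionally on these, its observations have law $P_0^m$. Let $g$ be the fit on that subset, and let $g_0$ be the fit on the first $m$ observations of $\mathcal D_0$. Outside an event of probability $2\rho$, both are within $\eta$ of $\mu_0$ on a common set of $P_0$-mass at least $1-2\tau$.

Stability gives $\|f_0-g_0\|_\infty\le h$. The projection of $g(x)$ onto $[f_0(x)-h,f_0(x)+h]$ therefore lies between $g(x)$ and $g_0(x)$. On the common set, it is within $\eta$ of $\mu_0(x)$. ∎

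**Proof of Lemma 4.4.** The condition $p<1$ gives $3\kappa<\alpha$, hence $\ell/n<\alpha/81$. It follows that
$$
n\ge1/\alpha,\qquad \kappa\ge\varepsilon_n(\ell),\qquad \kappa\ge2\sqrt{\alpha\ell/n}+\ell/n .
$$
Let $t=H_*^{-1}(p)$ and $A_j=\{(x,y):|y-f_j(x)|\le t\}$. These sets do not depend on $\mathcal D_2$. Let $\widehat P$ be the empirical law of the selection part.

We have $P_2(A_*)\ge p>1-\alpha$. Applying (6) to the complement of $A_*$ shows that, with probability at least $1-2e^{-\ell}$,
$$
|\widehat P(A_*)-P_2(A_*)|\le\kappa. \tag{7}
$$
On this event, the empirical $(p-\kappa)$-quantile of the residuals of $f_*$ is at most $t$. Since $\hat\jmath$ minimizes that quantile,
$$
\widehat P(A_{\hat\jmath})\ge p-\kappa. \tag{8}
$$
Let $H$ be the CDF of the score in Step 4 under $P_2\otimes\operatorname{Bernoulli}(\pi)$, given $\hat\jmath$. We show that $H(t)\ge1-\alpha+\kappa$ outside a further event of probability $2Ne^{-nz}\le2e^{-\ell}$.

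*Case 1: $\pi=0$.* Here $\Delta=2\sqrt{\alpha z}<\alpha$, so $z<\alpha$. By (6) and a union bound, for all $j$,
$$
\sqrt{P_2(A_j^c)}\le\sqrt{\widehat P(A_j^c)}+\sqrt z .
$$
By (8), $\widehat P(A_{\hat\jmath}^c)\le\beta:=\alpha-\Delta-2\kappa$, and $\beta\le(\sqrt\alpha-\sqrt z)^2$. Thus
$$
1-H(t)\le\beta+2\sqrt{\beta z}+z\le\beta+\Delta=\alpha-2\kappa .
$$

*Case 2: $\pi>0$.* Here $\Delta=4z(1-\pi)/\pi$. Put
$$
a=P_2(A_*\setminus A_{\hat\jmath}),\qquad a'=P_2(A_{\hat\jmath}\setminus A_*),
$$
and let $\hat a,\hat a'$ be the corresponding empirical masses. Applying (6) to the $2N$ sets $A_*\setminus A_j$ and $A_j\setminus A_*$ gives
$$
\sqrt a\le\sqrt{\hat a}+\sqrt z,\qquad \sqrt{\hat a'}\le\sqrt{a'}+\sqrt z .
$$
Set $s=P_2(A_*)-p+2\kappa\ge0$. By (7) and (8),
$$
\hat a-\hat a'=\widehat P(A_*)-\widehat P(A_{\hat\jmath})\le s .
$$
Consequently,
$$
\sqrt a\le\sqrt{(\sqrt{a'}+\sqrt z)^2+s}+\sqrt z\le\sqrt{a'+s}+2\sqrt z. \tag{9}
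$$
The inequality $(x+y)^2\le x^2/(1-\pi)+y^2/\pi$ turns (9) into $(1-\pi)a\le a'+s+\Delta$.

Points of $A_{\hat\jmath}$ have score at most $t$ for both values of $\xi$. Since $\|f_{\hat\jmath}-f_*\|_\infty\le2h$, points of $A_*$ have score at most $t$ when $\xi=1$. Therefore
$$
H(t)\ge P_2(A_{\hat\jmath})+\pi a=P_2(A_*)+a'-(1-\pi)a\ge P_2(A_*)-s-\Delta=1-\alpha+\kappa .
$$

In both cases, apply Lemma 4.2 to the independent second part of $\mathcal D_2$. With conditional probability at least $1-2e^{-\ell}$,
$$
H^{-1}(1-\alpha-\kappa)\le\widetilde q\le H^{-1}(1-\alpha+\kappa)\le t .
$$
Since $\operatorname{Cov}_{P_2}=H(\widetilde q)$, both claims follow. ∎

### B.5 Proof of Theorem 4.2

Given Steps 1–3, the calibration scores and a test score drawn under $P_2$ are exchangeable. This gives marginal coverage.

If $m\bar\delta\ge\ell$, then $d\le2m\bar\delta$, and
$$
\Delta\le16\sqrt{(m\bar\delta/n)\min\{\alpha,r_0L\bar\delta\}} .
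$$
Otherwise $d\le2\ell$, and $\Delta\le8\sqrt{\alpha\ell/n}$. In either case $\Delta\le16\Xi$ and $\Delta+3\kappa\le17\Xi$. The condition $p^*\in J$ gives $\delta_2+17\Xi<\alpha$. In particular, $p<1$ and $\delta_2<1/2$.

Let $*$ be the first index satisfying the conclusion of Lemma 4.3. It does not depend on $\mathcal D_2$. We have
$$
H_*\bigl(F^{-1}(p^*)+\eta\bigr)\ge(1-\delta_2)(p^*-2\tau)=1-\alpha+17\Xi\ge p .
$$
Lemma 4.4 now gives the coverage claim and $\widetilde q\le F^{-1}(p^*)+\eta$. The total failure probability is at most $2\rho+10e^{-\ell}=2\rho+\gamma$.

By (4) and the Lipschitz property of $F^{-1}$,
$$
\operatorname{Len}\le2F^{-1}(p^*)+2\eta+4\pi h\le2q_0+2\eta+\frac2{r_0}\Bigl(\frac{(1-\alpha)\delta_2+17\Xi}{1-\delta_2}+2\tau\Bigr)+\frac{64\,\Xi}{r_0}.
$$
Using $1-\delta_2>1/2$ proves (5). ∎

**Remark B.1 (Removing the coin).** Suppose $F$ is $\bar r$-Lipschitz. For the index $*$ above, the mass $a$ in (9) satisfies
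$$
a\le P_2\bigl(t-2h<|Y-f_*(X)|\le t\bigr)\le\omega:=\delta_2+2\tau+2\bar r(h+\eta).
$$
Inequality (9) also implies $a\le a'+s+4\sqrt{az}$. Case 2 therefore remains valid with $\pi=0$ and $\Delta=4\sqrt{z\omega}$. This choice requires a bound on $\omega$ and produces ordinary intervals of constant width. If $\bar r=O(r_0)$, then
$$
\Delta/r_0=O\Bigl(\sqrt{zh/r_0}+\eta+(z+\delta_2+\tau)/r_0\Bigr).
$$
When $r_0h<\alpha$, the only case that uses the coin, this is $O(\mathcal R)$ in the setting of Corollary 4.1.

### B.6 Proof of Theorem 4.3

We use the two-point and hypercube methods, with Pinsker's inequality $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$ and the bound $\operatorname{KL}\le\chi^2$ (Tsybakov, 2009). We also use overlapping Huber neighborhoods, as in Chen et al. (2018).

It suffices to construct a family for each of the four terms of $\mathcal R$ and to keep the family for the largest term. A contamination at one level is also a contamination at any higher level. We may therefore contaminate both samples at level $\delta/8$, which changes $\mathcal R$ by at most a factor of $8$. We rename this level $\delta$, so that $\delta\le\alpha/8\le1/16$.

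Let $G$ be the uniform law on $[-1/(2r_0),1/(2r_0)]$.

**Step 1: the terms $\delta/r_0$ and $\sqrt{\alpha/n_+}/r_0$.** Take a constant feature and $\mu=\mu_0=0$. Let $G_{\rm in}$ and $G_{\rm out}$ be $G$ conditioned on $\{|y|\le(1-\alpha)/(2r_0)\}$ and on its complement. For $0<s\le\alpha/2$, put
$$
G'=G+s(G_{\rm in}-G_{\rm out}).
$$
Under both $G$ and $G'$, the density of $|Y|$ is at least $r_0$ throughout its support.

Let $E=\{\operatorname{Len}<(1-\alpha)/r_0\}$. If the clean law is $G$, then coverage is at most $r_0\operatorname{Len}$, so $E$ implies undercoverage. If the clean law is $G'$, then
$$
2q_0=\frac{(1-\alpha)^2}{r_0(1-\alpha+s)}\le\frac{1-\alpha}{r_0}-\frac{2s}{3r_0},
$$
so $E^c$ implies inflation of at least $2s/(3r_0)$. Whenever the two data distributions are within total variation $1/2$, one of these failures has probability at least $1/4$.

For $s=\delta$, the observed laws can be made identical, because
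$$
(1-\delta)G+\delta\bigl[(1-\delta)G_{\rm in}+\delta G\bigr]=(1-\delta)G'+\delta\bigl[(1-\delta)G_{\rm out}+\delta G\bigr].
$$
For $s=\frac12\sqrt{\alpha/n_+}\le\alpha/2$, use no contamination. Then
$$
\chi^2(G'\|G)=\frac{s^2}{\alpha(1-\alpha)}\le\frac1{2n_+},
$$
and Pinsker's inequality bounds the total variation between the data distributions by $1/2$.

**Step 2: a hypercube of response laws.** Fix an integer $D\ge1$ and a shift $0<v\le\alpha/(8r_0)$. Put
$$
\beta=\min\Bigl\{\frac12,\sqrt{\frac{D}{128n_+r_0v}}\Bigr\},\qquad a=\frac{1-\alpha}{2r_0}-v(1+\beta).
$$
Then $a>0$ and $a+4v<1/(2r_0)$. Let $B_+=(a,a+2v]$ and $B_-=-B_+$. For $\sigma=\pm1$, define a density on the support of $G$ by
$$
g_\sigma=r_0\bigl(1+\sigma\beta(\mathbf 1_{B_+}-\mathbf 1_{B_-})\bigr).
$$

For $\theta\in\{\pm1\}^D$, let $U$ be uniform on $\{1,\dots,D\}$, and let $Y$ have density $g_{\theta_u}$ given $U=u$. The feature is $X=(U,W)$. Here $W$ is independent of $(U,Y)$, and its law $\nu_\theta$ will be chosen so that
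$$
\bar\nu=(1-\delta)\nu_\theta+\delta\nu'_\theta \tag{10}
$$
for some laws $\nu'_\theta$ and a single law $\bar\nu$. The contaminating distribution keeps the law of $(U,Y)$ and draws $W$ independently from $\nu'_\theta$. The observed $W$ then has law $\bar\nu$ for every $\theta$.

Set $\mu_0(u,w)=v\theta_u$. The oracle score has density $g_{+1}(v+t)+g_{+1}(v-t)$ on its support $0<t<1/(2r_0)+v$. The first summand is at least $r_0$ when $t<1/(2r_0)-v$. On the rest of the support, the second summand equals $r_0$, because $a+4v<1/(2r_0)$. Thus Assumption 3.1 holds with $J=(0,1)$. The interval $[-a,a+2v]$ has $g_{+1}$-mass $1-\alpha$, so
$$
2q_0=2a+2v=(1-\alpha)/r_0-2v\beta .
$$

For the output $\varphi$ of any procedure, define
$$
\psi_u=\frac1{2v}\iint\varphi((u,w),y)\bigl(\mathbf 1_{B_+}(y)-\mathbf 1_{B_-}(y)\bigr)\,dy\,\bar\nu(dw),\qquad Z=\frac1D\sum_{u=1}^D\theta_u\psi_u .
$$
Each $\psi_u$ lies in $[-1,1]$ and depends only on the output. By (10), replacing $\bar\nu$ with $\nu_\theta$ changes it by at most $2\delta\le1/8$. Hence
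$$
\operatorname{Cov}_{P_0}\le r_0\operatorname{Len}+2r_0v\beta\bigl(Z+\tfrac18\bigr).
$$
Coverage of at least $1-\alpha$ therefore forces
$$
\operatorname{Len}\ge2q_0+2v\beta\bigl(\tfrac78-Z\bigr). \tag{11}
$$

If $\theta$ and $\theta'$ differ in one coordinate, the KL divergence between their data distributions is
$$
n_+\frac{4r_0v\beta}{D}\log\frac{1+\beta}{1-\beta}\le\frac{16n_+r_0v\beta^2}{D}\le\frac18 .
$$
Their total variation distance is thus at most $1/4$. Draw $\theta$ uniformly. Pairing the parameters that differ in coordinate $u$ gives $\mathbb E[\theta_u\psi_u]\le1/4$, so $\mathbb EZ\le1/4$. Markov's inequality for $Z+1$ gives $\mathbb P(Z\ge3/4)\le5/7$. By (11), some $\theta$ satisfies
$$
\mathbb P\bigl(\operatorname{Cov}_{P_0}<1-\alpha\ \text{ or }\ \operatorname{Len}\ge2q_0+v\beta/4\bigr)\ge\tfrac27. \tag{12}
$$

**Step 3: the term $\eta$.** If $\eta>0$, take $W$ constant, $\mu=0$ and $v=\eta/8$. This learner is stable, and its error is always $v\le\eta$. Choose $D$ large enough that $\beta=1/2$. Then (12) gives inflation $\eta/64$.

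**Step 4: the stability term.** Write
$$
\Psi=\sqrt{(m\delta/n_+)\min\{\alpha,r_0L\delta\}},\qquad C_\rho=8\max\{1,\log(1/\rho)\}.
$$
If $m\delta<C_\rho$, then $\Psi\le\sqrt{C_\rho\alpha/n_+}$, and Step 1 suffices. Otherwise, take
$$
D=\lfloor m\delta/8\rfloor\ge m\delta/16,\qquad v=\tfrac18\min\{L\delta,\alpha/r_0\}.
$$

We choose $W$ so that clean features reveal $\theta$, while contaminated features do not. Let $W$ have one binary coordinate $W_\vartheta$ for each $\vartheta\in\{\pm1\}^D$. Under $\bar\nu$, these coordinates are independent $\operatorname{Bernoulli}(\delta)$ variables. Let $\nu_\theta$ and $\nu'_\theta$ be $\bar\nu$ conditioned on $W_\theta=0$ and on $W_\theta=1$, respectively. Then (10) holds.

For a sample $\mathcal D$, let $\overline W_\vartheta$ be the sample mean of coordinate $\vartheta$. Put $\phi_\vartheta=(1-4\overline W_\vartheta/\delta)_+$ and define
$$
\mu((u,w);\mathcal D)=v\Bigl(\max_{\vartheta:\,\vartheta_u=1}\phi_\vartheta-\max_{\vartheta:\,\vartheta_u=-1}\phi_\vartheta\Bigr).
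$$
Replacing a fraction $x$ of the sample changes each maximum by at most $4x/\delta$. Since $8v/\delta\le L$, the learner is $L$-stable.

On a clean sample of size $m$, we have $\phi_\theta=1$. By (6), all other $\phi_\vartheta$ vanish except with probability at most
$$
2^De^{-m\delta/4}\le e^{-m\delta/8}\le\rho .
$$
When they vanish, $\mu(\cdot;\mathcal D)=\mu_0$. The learner is thus $(0,0,\rho)$-accurate at size $m$. It is a Lipschitz function of finitely many bounded sample means, so it converges in supremum norm under every sampling law. Under the clean law, its limit is $\mu_0$.

If $\beta<1/2$, then
$$
v\beta=\sqrt{\frac{vD}{128n_+r_0}}\ge\frac{\Psi}{128r_0},
$$
and (12) gives the required bound. If $\beta=1/2$, then $r_0v\le D/(32n_+)\le\delta/256$. Hence $\min\{\alpha,r_0L\delta\}=8r_0v\le\delta$, so $\Psi\le\delta$ and Step 1 suffices.

When $\eta=0$, only the learners of Steps 1 and 4 are used, which proves the last assertion of the theorem. ∎

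### B.7 Proof of Corollary 4.1

For $c'\le1$, the condition $r_0\mathcal R\le c'\alpha$ implies $\eta\le\alpha/r_0$, $\delta\le\alpha$ and $n_+\ge1/(c'^2\alpha)$. Theorem 4.3 with $\rho=1/20$ gives the lower bound.

For the upper bound, take $\gamma=1/10$ and run Algorithm 1 at the nominal level
$$
\alpha'=\alpha(1-\delta)-3\sqrt{\alpha\ell/n}.
$$
This is the correction of Barber et al. (2023) with an allowance for sampling error.

Both $\alpha-\alpha'$ and $\delta+\Xi$ are $O(r_0\mathcal R)$. For small enough $c'$, it follows that $\alpha'\in(\alpha/2,\alpha)$, that the sample-size condition of Lemma 4.3 holds, and that the level $p^*$ for $\alpha'$ lies in $[1-\alpha,1-\alpha/2]$. Theorem 4.2 therefore applies, with success probability at least $1-2\rho-\gamma=4/5$.

On its event, the miscoverage under $P_2$ is at most
$$
\alpha'+3\sqrt{\alpha'\ell/n}\le\alpha(1-\delta).
$$
Since $P_2\ge(1-\delta)P_0$, the clean miscoverage is at most $\alpha$. The oracle length at level $\alpha'$ exceeds $2q_0$ by at most $2(\alpha-\alpha')/r_0$. Adding (5) gives $\operatorname{Len}\le2q_0+C\mathcal R$. ∎
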